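\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\cl}{cl}

\title[Rapid mixing at every degree]{Independent sets of random regular hypergraphs with large edges mix rapidly at every degree}
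\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that for all sufficiently large $k$ and every fixed $d$, with high probability, the Glauber dynamics for uniform independent sets of a random $d$-regular $k$-uniform hypergraph on $n$ vertices has mixing time $O(n\log n)$ and relaxation time at most $20n$. The previous mixing bound, due to Hermon, Sly and Zhang, required $d\le c2^k/k$, which is the order of the uniqueness threshold on the hypertree. Our mixing bound extends to the hard-core model at any fixed fugacity, once $k$ is large in terms of the fugacity, and gives an FPRAS for the partition function on these hypergraphs.
\end{abstract}
\maketitle

\section{Introduction}

An independent set of a hypergraph is a set of vertices containing no hyperedge. We study the Glauber dynamics on the independent sets of a random $d$-regular $k$-uniform hypergraph, and show that when $k$ is large there is no degree at which it slows down.

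For graphs of bounded degree, the worst-case complexity of sampling is governed by uniqueness of the Gibbs measure on the regular tree \cite{Weitz,Sly,CLV}. Random graphs behave better than the worst case. Chen, Chen, Chen, Yin and Zhang \cite{CCCYZ} proved rapid mixing of the hard-core model on random $d$-regular graphs up to fugacity of order $d^{-1/2}$, whereas uniqueness ends at order $d^{-1}$. A short proof was given in \cite{GJMPPS}, and Schiller \cite{Schiller} reached the same order on $G(n,d/n)$. These fugacities tend to zero with $d$, so the uniform measure is not covered at large degree.

For uniform independent sets of $k$-uniform hypergraphs, Hermon, Sly and Zhang \cite{HSZ} proved $O(n\log n)$ mixing when the maximum degree is at most $c2^{k/2}$, and when it is at most $c2^k/k^2$ and the hypergraph is linear. Approximate counting is NP-hard from degree $5\cdot2^{k/2}$ in general \cite{BGGGS}, and from degree $5\cdot 2^{k-1}+1$ on linear hypergraphs \cite{QW}. For the random regular hypergraph, \cite{HSZ} obtained rapid mixing for $d\le c2^k/k$. This is the order of the uniqueness threshold on the hypertree, and as far as we know it has remained the best bound. It leaves open the question of where the dynamics really becomes slow.

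Let $\mathcal H(n,d,k)$ be the uniform measure on $d$-regular $k$-uniform hypergraphs with $n$ vertices. Throughout, $k$ and $d$ are fixed and $n\to\infty$ along values with $k\mid dn$. The hard-core model with fugacity $\lambda$ gives an independent set $\sigma$ probability $\lambda^{|\sigma|}/Z_G(\lambda)$, so $\lambda=1$ is the uniform measure.

\begin{thm}\label{t:main}
For every $\Lambda\ge1$ there is $k_0$ such that for all $k\ge k_0$ and all $d\ge1$ there is $C=C(\Lambda,k,d)$ with the following property. With high probability over $G\sim\mathcal H(n,d,k)$, for every $\lambda\in(0,\Lambda]$ the Glauber dynamics on $G$ satisfies
\[
t_{\rm mix}\le Cn\log n,\qquad t_{\rm rel}\le 5(1+\lambda)^2n .
\]
\end{thm}

Here $k_0$ does not depend on $d$, and the mixing time is from the worst initial state. Thus on a typical instance the dynamics mixes rapidly arbitrarily far above the uniqueness threshold, the local lemma threshold and the hardness bounds. For fixed $k\geq k_0$ and $\lambda$, and $d\to\infty$, the sets it produces have mean density asymptotic to $(\log d/((k-1)d))^{1/(k-1)}$ (Remark~\ref{r:density}). In Erd\H{o}s--R\'enyi hypergraphs this is the threshold at which low-degree algorithms fail even to \emph{find} an independent set \cite{DW}. We have not computed $k_0$, and we prove nothing about small edge sizes.

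\begin{cor}\label{c:fpras}
Let $k\ge k_0(\Lambda)$ and $d\ge1$, and fix a rational $\lambda\in(0,\Lambda]$. There is an algorithm which, with high probability over $G\sim\mathcal H(n,d,k)$, is an FPRAS for $Z_G(\lambda)$.
\end{cor}

Recent samplers for independent sets of random regular graphs \cite{NR1} and for random $k$-SAT \cite{NR2} work up to the reconstruction threshold. They insert the constraints gradually, so they do not need mixing from an arbitrary state. Belief propagation, which plays a part below, was shown in \cite{JPPS} to give the leading asymptotics of the partition function of locally tree-like hypergraphs in a different regime, where $\lambda\to0$.

\subsection{Proof outline}
The proof in \cite{HSZ} follows disagreements through space-time, and so adds up influences in absolute value. Beyond uniqueness this sum grows with distance. The sum of the \emph{squared} correlations between a vertex and its neighbours, however, is exponentially small in $k$ whatever the degree; see \eqref{e:row}. We therefore work in $L^2$.

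We start from the Bochner identity of \cite{BCDP,KKO,GJMPPS}. It expresses the square of the generator as a diagonal term, a second-derivative term and an interaction term. In \cite{GJMPPS} the second derivatives are discarded and the interaction is bounded configuration by configuration. Here we spend the nearby second derivatives to average the interaction over a large tree. This requires a Hardy inequality with asymptotic constant $1$, which we prove in Section~\ref{s:trees}.

The averaged interaction is a matrix whose entries are functions of belief propagation messages. In Section~\ref{s:bochner} we show that this matrix is nearly positive semidefinite whenever most messages are close to a constant. Exceptional messages do no harm, because small sets of vertices are sparse. In Section~\ref{s:rigid} we show that on a random regular hypergraph \emph{every} approximate fixed point of belief propagation is close to the constant one. Together these facts give a spectral gap.

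The distant second derivatives are never spent, and the argument survives the pinning of a small fraction of the vertices. In Section~\ref{s:mix} we use these two features in an induction on pinnings, which gives a log-Sobolev inequality. Section~\ref{s:count} proves Corollary~\ref{c:fpras}.

\section{Preliminaries}

Fix $\Lambda\ge1$ and put $q=\Lambda/(1+\Lambda)$ and $\lambda_0=1/(2dk)$. We always assume that $k$ is large in terms of $\Lambda$. Constants in $O(\cdot)$ depend only on $\Lambda$. Constants $C,c>0$ may depend on $\Lambda,k,d$, and $C_R$ may also depend on a radius $R$.

\subsection{The model and its Dirichlet form}
Let $G=(V,F)$ be a hypergraph with degrees at most $d$ and edge sizes at most $k$. Let $\mu$ be its hard-core measure with fugacity $\lambda\le\Lambda$, and $\E$ the expectation under $\mu$. We write $\sigma_v=\one\{v\in\sigma\}$, and $\sigma\pm v$ for adding or removing $v$. A vertex $v\notin\sigma$ is \emph{addable} if $\sigma+v$ is independent. Lengths of paths and cycles count hyperedges, and $B_r(v)$ is the ball of radius $r$. A \emph{hyperforest} is a hypergraph without cycles.

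The Glauber dynamics resamples a uniformly chosen vertex from its conditional law. Its transition matrix is $I-\cL/((1+\lambda)n)$, where $\cL=\sum_v\cL_v$ and
\[
\cL_vf(\sigma)=\sigma_v\big(f(\sigma)-f(\sigma-v)\big)+\lambda\one\{v\text{ addable}\}\big(f(\sigma)-f(\sigma+v)\big).
\]
We write $t_{\rm rel}$ for the inverse spectral gap of this matrix, and $t_{\rm mix}$ for the time to reach total variation distance $1/4$. Put
\[
\nabla_vf(\sigma)=\sigma_v\big(f(\sigma)-f(\sigma-v)\big),\qquad
\cE_S(f)=\sum_{v\in S}\E(\nabla_vf)^2,\qquad \cE=\cE_V .
\]
Then $\E[f\,\cL\psi]=\sum_v\E[\nabla_vf\,\nabla_v\psi]$. For distinct $u,v$, write $u\sim_\sigma v$ if both are addable to $\sigma$ but $\sigma+u+v$ is not independent.

\begin{lem}[Bochner identity, cf.\ \cite{BCDP,GJMPPS}]\label{l:bochner}
With $g_v=\nabla_vf$ we have $\E(\cL f)^2=(1+\lambda)\cE(f)+K+X$, where
\[
K=\sum_v\cE_{V-v}(g_v),\qquad
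X=\lambda^2\sum_\sigma\mu(\sigma)\sum_{(u,v):\,u\sim_\sigma v}g_u(\sigma+u)\,g_v(\sigma+v).
\]
In particular $K\le\E(\cL f)^2+\Lambda dk\,\cE(f)$.
\end{lem}
\begin{proof}
We have $\E(\cL_vf)^2=(1+\lambda)\E g_v^2$. For $u\ne v$, split $\E[\cL_uf\,\cL_vf]$ over the squares $\{\sigma,\sigma+u,\sigma+v,\sigma+u+v\}$ with $u,v\notin\sigma$. A square with four independent corners contributes $\mu(\sigma+u+v)(\nabla_u\nabla_vf(\sigma+u+v))^2$. A square with three contributes the corresponding term of $X$, and the others contribute nothing. Finally $|X|\le\Lambda dk\,\cE(f)$, by $2|xy|\le x^2+y^2$.
\end{proof}

The next lemma is the argument of Berger, Kenyon, Mossel and Peres \cite{BKMP}.

\begin{lem}\label{l:decay}
Suppose that $\Var f\le5\Lambda\cE(f)$ for all $f$. Let $|\chi|,|\psi|\le1$, where $\chi$ depends on at most $dk$ vertices and $\psi$ depends only on vertices at distance at least $r$ from these. Then $|\Cov(\chi,\psi)|\le Ce^{-cr}$.
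\end{lem}
\begin{proof}
Let $P_t=e^{-t\cL}$, and let $P'_t$ be the same dynamics with the vertices at distance at least $r$ frozen. Then $\Cov(\chi,\psi)=\Cov(P'_t\chi,\psi)$ and $|\Cov(P_t\chi,\psi)|\le e^{-t/(5\Lambda)}$. Run both dynamics with the same updates, at rate $1+\lambda$ per vertex. They give different values to $\chi$ only if a walk of $r$ vertices ending in its support is updated in order. Hence $\|P_t\chi-P'_t\chi\|_\infty\le2(dk(1+\Lambda)t)^r/r!$. Take $t=r/(e^2dk(1+\Lambda))$.
\end{proof}

\subsection{Pinnings}
Let $U\subseteq V$ and let $\tau\subseteq U$ be independent. Conditionally on $\sigma\cap U=\tau$, the rest of $\sigma$ follows the hard-core model on the hypergraph $G^{U,\tau}$. Its vertex set is $V\setminus U$, and its hyperedges are the sets $a\setminus U$ with $a\cap U\subseteq\tau$.

Call $U$ \emph{closed} if every hyperedge with at least three vertices in $U$ lies in $U$. Let $\cl(U)$ be the smallest closed set containing $U$. If $G$ is $k$-uniform and $U$ is closed, the hyperedges of $G^{U,\tau}$ have size at least $k-2$.

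Suppose $\lambda\ge\lambda_0$, and let $U^+$ consist of $U$ and its neighbours. Then
\[
\mu(\sigma\cap U=\tau)\ge\mu(\sigma\cap U^+=\tau)=\lambda^{|\tau|}\mu(\sigma\cap U^+=\varnothing)\ge e^{-C_1|U|},
\]
where $C_1=\log(1/\lambda_0)+dk\log(1+\Lambda)$. Write $\Ent\psi=\E[\psi\log(\psi/\E\psi)]$ for $\psi\geq0$. Since $\E[\psi\mid\sigma\cap U]\le e^{C_1|U|}\E\psi$, the chain rule gives
\begin{equation}\label{e:chain}
\Ent\psi\le\E\Ent(\psi\mid\sigma\cap U)+C_1|U|\,\E\psi .
\end{equation}

\subsection{Geometry of the random hypergraph}
Let $A$ be the adjacency matrix, so that $A_{uv}$ counts the hyperedges containing both $u\ne v$. Let $(v_1,\dots,v_k)$ be a uniform hyperedge listed in uniform order. Write $\sH$ for binary entropy, so that $\sH(x)\le x\log(e/x)$, and put
\[
\kl(x\|y)=x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2 .
\]

\begin{dfn}
A $d$-regular $k$-uniform hypergraph is \emph{good}, with parameter $\delta_0$, if the following hold.
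\begin{enumerate}
\item[(G1)] $A\succeq-2\sqrt{dk}\,I$. If $d\ge k$, the norm of $A$ on $\one^\perp$ is at most $3(k-1)\sqrt d$.
\item[(G2)] Every subgraph of the bipartite incidence graph with $s\le\delta_0n$ nodes has at most $(1+1/k)s$ edges.
\item[(G3)] For all $S_1,\dots,S_k\subseteq V$, with $\alpha_i=|S_i|/n$,
\[
\kl\Big(\P(v_i\in S_i\text{ for all }i)\,\Big\|\,\prod_i\alpha_i\Big)\le\frac kd\sum_i\sH(\alpha_i)+n^{-1/2}.
\]
\end{enumerate}
\end{dfn}

\begin{lem}\label{l:good}
For some $\delta_0=\delta_0(k,d)>0$, the hypergraph $G\sim\mathcal H(n,d,k)$ is good with high probability. For fixed $\ell$ and $\ell'$, the expected number of cycles of length at most $\ell$ is bounded in $n$, and with high probability any two of them are at distance more than $\ell'$.
\end{lem}
\begin{proof}
Dumitriu and Zhu \cite[Theorem 4.3]{DZ} proved that for $d\ge k\ge3$, with high probability, all eigenvalues of $A$ except the top one lie within $2\sqrt{(d-1)(k-1)}+o(1)$ of $k-2$. Also $A\succeq-dI$ always. This gives (G1).

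For the rest, use the configuration model, in which the $dn$ half-edges are randomly ordered and cut into $k$-tuples. It is simple with probability bounded away from zero. The statements about cycles are the usual first moment bounds. The probability that some $s$ nodes span $j>(1+1/k)s$ edges is at most $(Cn/s)^sC^s(Cs/n)^j$, where we may take $j\leq 3s$. The sum over $s\le\delta_0n$ is $o(1)$ for small $\delta_0$, which gives (G2).

Property (G3) is an entropy inequality of the kind used by Backhausz and Szegedy \cite{BS}. Label each vertex by its memberships in $S_1,\dots,S_k$. There are at most $e^{nH(P)}$ labellings with empirical law $P$, where $H$ is Shannon entropy. For each of them, the labels of the half-edges are i.i.d.\ with law $P$, conditioned on an event of probability $n^{-C}$. By the method of types, the $k$-tuples have empirical law $Q$ with probability at most $n^C\exp(-\frac{dn}kD(Q\|P^{\otimes k}))$. So with high probability every labelling satisfies $D(Q\|P^{\otimes k})\le\frac kdH(P)+n^{-1/2}$. Symmetrizing $Q$ and then passing to a single event can only decrease the divergence. Binary divergence is at least $\kl$, and $H(P)\le\sum_i\sH(\alpha_i)$.
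\end{proof}

\begin{lem}\label{l:sparse}
Let $G$ be good and $|S|\le\delta_1n$, where $\delta_1=\delta_0/(2dk)$. Then $|\cl(S)|\le k|S|$. Moreover the multigraph on $S$ with adjacency matrix $A|_S$ has an orientation with out-degrees at most $6k$.
\end{lem}
\begin{proof}
Form $\cl(S)$ by absorbing hyperedges one at a time. The first $j$ of them give a subgraph with $jk$ edges and at most $|S|+j(k-2)$ nodes. By (G2), $j=|S|+1$ is impossible, so $|\cl(S)|\le k|S|$.

Next, let $I$ be the sum of $|a\cap S|$ over hyperedges with $|a\cap S|\ge2$. Then (G2) gives $I\le\frac32(|S|+I/2)$, so $I\le6|S|$ and the multigraph has at most $3k|S|$ edges. The same holds for all subsets of $S$. Repeatedly remove a vertex of smallest degree, orienting its remaining edges away from it.
\end{proof}

\section{Two inequalities on hypertrees}\label{s:trees}

Both inequalities hold with no bound on the degrees. The proof of the first follows the leaf elimination of Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda \cite{EHSV} for trees.

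\begin{lem}\label{l:poincare}
On a hyperforest with edge sizes at least $k-3$ and vertex fugacities $\lambda_v\in(0,\Lambda]$,
\[
\Var f\le\sum_v(2+2\Lambda+\lambda_v)\,\E(\nabla_vf)^2\le5\Lambda\,\cE(f).
\]
\end{lem}
\begin{proof}
We use induction on the number of hyperedges. With none, $\mu$ is a product measure and $\Var f\le\cE(f)$. Otherwise choose a hyperedge $a$ and $v\in a$ such that all vertices of $S=a-v$ have degree one.

Let $\nu^0$ be the product measure on subsets of $S$ with marginals $m_u=\lambda_u/(1+\lambda_u)$. Let $\chi$ be the indicator of the full set, $\pi=\nu^0(\chi)\le1/2$, and $\nu^1=\nu^0(\cdot\mid\chi=0)$. Write $\cE^i$ for the Dirichlet form of $\nu^i$. We claim that
\begin{equation}\label{e:leaf}
\Var_{\nu^i}\psi\le(1+2\Lambda)\cE^i(\psi)\quad(i=0,1),\qquad
\big(\nu^1(\psi)-\nu^0(\psi)\big)^2\le O(\pi/k)\,\cE^0(\psi).
\end{equation}

For the first bound with $i=1$, fix $w\in S$ and extend $\psi$ by $\psi(S)=\psi(S-w)$. The full set then adds
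\[
\pi\sum_{u\ne w}\big(\psi(S-w)-\psi(S-u)\big)^2\le2\pi\sum_{u\ne w}\Big[(\nabla_u\psi(S-w))^2+(\nabla_w\psi(S-u))^2\Big]
\]
to $\cE^0(\psi)$. This is at most $2\Lambda(1-\pi)\cE^1(\psi)$, because $\pi\le\Lambda\nu^0(S-u)$ for every $u$. Now use $(1-\pi)\Var_{\nu^1}\psi\le\Var_{\nu^0}\psi\le\cE^0(\psi)$.

For the second bound, $\nu^1(\psi)-\nu^0(\psi)=-\Cov_{\nu^0}(\psi,\chi)/(1-\pi)$. In the orthonormal product basis, $\cE^0(\psi)\ge\sum_J|J|\hat\psi_J^2$ and $\hat\chi_J^2=\pi\,\nu^0(S\setminus J)$. Under the law $J\mapsto\nu^0(S\setminus J)$, the size $|J|$ dominates a binomial variable with parameters $|S|$ and $1-q$. So $\sum_{J\ne\varnothing}\hat\chi_J^2/|J|=O(\pi/k)$, and Cauchy--Schwarz proves \eqref{e:leaf}.

Put $\eta=\sigma\setminus S$ and $\bar f=\E[f\mid\eta]$. Given $\eta$, the law of $\sigma\cap S$ is $\nu^{\eta_v}$, so $\E\Var(f\mid\eta)\le(1+2\Lambda)\cE_S(f)$. The law of $\eta$ is the model without $S$ and $a$, with $\lambda_v$ replaced by $\lambda'=(1-\pi)\lambda_v$. Apply the induction hypothesis to $\bar f$. For $w\ne v$ we have $\nabla_w\bar f=\E[\nabla_wf\mid\eta]$, and Jensen's inequality applies. For $\eta\ni v$,
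\[
\nabla_v\bar f=x+y,\qquad x=\E[\nabla_vf\mid\eta],\quad y=(\nu^1-\nu^0)\big(f(\eta-v,\cdot)\big).
\]
With $\kappa=2+2\Lambda+\lambda_v$ and $\kappa'=\kappa-\pi\lambda_v$, Cauchy--Schwarz gives $\kappa'(x+y)^2\le\kappa x^2+\kappa^2y^2/(\pi\lambda_v)$. The state $\eta$ is $\lambda'$ times as likely as $\eta-v$. Hence, by \eqref{e:leaf}, the terms in $y^2$ contribute $O(1/k)\cE_S(f)\le\cE_S(f)$. The total coefficient of $\cE_S(f)$ is at most $2+2\Lambda$, which completes the induction.
\end{proof}

Now take a hyperforest with edge sizes in $[k-3,k]$ and constant fugacity $\lambda\le\Lambda$, and fix a hyperedge $b$. Consider a state $y$ in which exactly one vertex $u$ of $b$ is vacant. A hyperedge $b'\ne b$ containing $u$ is \emph{blocking} if $b'-u\subseteq y$. It is \emph{critical} if it is blocking, or if $b'-u$ has exactly one vacant vertex and that vertex is addable. Let $N(y)$ be the number of critical hyperedges, and let $\cY_i$ be the set of such states with exactly $i$ blocking hyperedges.

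\begin{lem}[Hardy inequality]\label{l:hardy}
If $\E\psi=0$, then
\[
\E\big[\one_{\cY_0}\max\{k,\lambda N\}\,\psi^2\big]\le\big(1+O(k^{-1/2})\big)\cE(\psi).
\]
\end{lem}
\begin{proof}
View $\cE(\psi)$ as a sum over pairs $(y,y+w)$ with weights $\mu(y+w)$.

We first remove vertices of $b$. Let $Q_j=\E[\psi^2;|b\setminus y|=j]$, and let $E'_j$ be the energy of the pairs that take $|b\setminus y|$ from $j$ to $j+1$. The triangle inequality in $\ell^2$ gives
\[
\sqrt{(|b|-j)Q_j}\le\sqrt{E'_j}+\sqrt{(j+1)\Lambda Q_{j+1}} .
\]
By Lemma~\ref{l:poincare}, $Q_3\le5\Lambda\cE(\psi)$. Hence $Q_2=O(1/k)\cE(\psi)$, and then
\begin{equation}\label{e:remove}
kQ_1\le E'_1+O(k^{-1/2})\cE(\psi).
\end{equation}

We next add vertices. Fix a value $N$ and put $\gamma_i=k\,\E[\psi^2;\,y\in\cY_i,\,N(y)=N]$. A state counted here has $N-i$ critical hyperedges that are not blocking. Filling the vacancy of one of them leads to $\cY_{i+1}$, and it preserves $N(y)$ because there are no cycles. Each state of $\cY_{i+1}$ arises in at most $(i+1)k$ such ways. If $E_i$ is the energy of these pairs, then
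\[
\sqrt{\lambda(N-i)\gamma_i/k}\le\sqrt{E_i}+\sqrt{(i+1)\gamma_{i+1}} .
\]
Put $t=(1-\Lambda/k)\lambda N/k$, so that $\lambda(N-i)/k\ge t$ whenever $i\le t$. Put $\Sigma_i=\sum_{j\ge i}(E_j+\gamma_j)$.

We show by downward induction that $\Sigma_i\ge(t-i)\gamma_i$. This is trivial if $t-i\le1$. Otherwise let $\kappa=t-i-1>0$. By Cauchy--Schwarz and the induction hypothesis,
\[
t\gamma_i\le\Big(1+\frac{i+1}\kappa\Big)(E_i+\kappa\gamma_{i+1})\le\frac t\kappa\,(E_i+\Sigma_{i+1}),
\]
so $\Sigma_i\ge(\kappa+1)\gamma_i$, as required.

Thus $\Sigma_0\ge\max\{1,t\}\gamma_0$. Now sum over $i$ and $N$. The $\gamma_i$ add up to $kQ_1$. The pairs counted in the various $E_i$ and in $E'_1$ are all distinct. So \eqref{e:remove} gives $\sum_N\Sigma_0\le(1+O(k^{-1/2}))\cE(\psi)$.
\end{proof}

\section{A Bochner inequality under sparse pinnings}\label{s:bochner}

The following is the main estimate of the paper.

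\begin{ppn}\label{p:main}
There are $R$, $n_0$ and $\delta\in(0,\delta_1]$, depending only on $\Lambda,k,d$, with the following property. Let $G$ be good, $n\ge n_0$ and $\lambda\in[\lambda_0,\Lambda]$. Let $U$ be a closed set of at most $\delta n$ vertices which contains a vertex of every cycle of length at most $5R$. Then in any $G^{U,\tau}$, every $f$ with $\E(\cL f)^2\le\delta n\,\cE(f)$ satisfies
\[
\E(\cL f)^2\ge\tfrac12\cE(f)+\sum_v\cE_{B_{2R}(v)^c}(\nabla_vf).
\]
In particular $\Var f\le2\cE(f)$ for all $f$ in $G^{U,\tau}$.
\end{ppn}

The last sentence follows from the inequality, which rules out an eigenvalue of $\cL$ in $(0,1/2)$.

\subsection{Messages}
Let $\varphi(h)=\lambda/(\lambda+e^h)$. Both $\varphi$ and $\log\varphi$ are decreasing and $1$-Lipschitz. Given \emph{messages} $m_{v\to a}\in[0,q]$ for $v\in a\in F$, define
\begin{gather*}
\pi_a=\prod_{u\in a}m_{u\to a},\qquad \pi_{a\to v}=\prod_{u\in a-v}m_{u\to a},\qquad h_v=-\sum_{a\ni v}\log(1-\pi_{a\to v}),\\
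p_v=\varphi(h_v),\qquad p_{v,a}=m_{v\to a}\frac{1-\pi_{a\to v}}{1-\pi_a},\qquad \res_v=\max_{a\ni v}|p_{v,a}-p_v| .
\end{gather*}
The residuals $\res_v$ all vanish exactly at the fixed points of belief propagation. On $G$ there is one constant fixed point, namely the unique solution $m_*$ of
\begin{equation}\label{e:mstar}
m_*/(1-m_*)=\lambda(1-m_*^{k-1})^{d-1}.
\end{equation}

\begin{ppn}\label{p:rigid}
For every $\epsilon>0$ there is $\eta=\eta(\epsilon,\Lambda,k,d)>0$ with the following property. If $G$ is good, $n\ge1/\eta$, $\lambda\in[\lambda_0,\Lambda]$ and $\sum_v\res_v\le\eta n$, then on all but $\epsilon n$ hyperedges every message is within $\epsilon$ of $m_*$.
\end{ppn}

We defer the proof to Section~\ref{s:rigid} and first deduce Proposition~\ref{p:main}.

\subsection{Proof of Proposition~\ref{p:main}}
We choose $\epsilon$ small, take $\eta$ from Proposition~\ref{p:rigid}, and then choose $R$ large, $\delta$ small and $n_0$ large, in this order. We write $o_R(1)$ for a quantity tending to zero as $R\to\infty$ with $\Lambda,k,d,\epsilon$ fixed.

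We work in $G'=G^{U,\tau}$, which has edge sizes in $[k-2,k]$ and no cycle of length at most $5R$. Put $g_v=\nabla_vf$.

\smallskip\noindent\emph{Step 1: the local trees.}
Let $\cF^r_v$ be generated by the spins outside $B_r(v)$, and let $z^r_v=\E[g_v\mid\cF^r_v]$. This is a reverse martingale in $r$, and $\sum_v\E g_v^2=\cE(f)$. So there is $r\in[R,2R)$ with
\begin{equation}\label{e:pigeon}
\sum_v\E(z_v^r-z_v^{r+1})^2\le\cE(f)/R .
\end{equation}
Fix this $r$, and write $\cF_v=\cF_v^{r+1}$ and $z_v=z_v^{r+1}$.

For $v\in a$, let $T_{v\to a}$ be the ball of radius $r$ around $v$ after $a$ is deleted. Let $\cF_a$ be generated by the spins outside $\bigcup_{v\in a}T_{v\to a}$, so that $\cF_v\subseteq\cF_a\subseteq\cF^r_v$. Each of these neighbourhoods is a hypertree, and every other hyperedge meets it in at most one vertex, a leaf. A boundary condition therefore only forces some leaves to be vacant. Deleting them and their hyperedges leaves a hyperforest to which Section~\ref{s:trees} applies.

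Let $\nu_{v\to a}$ be the hard-core measure on $T_{v\to a}$, without $a$, under the boundary condition given by $\sigma$. Let $m_{v\to a}$ be the probability that it occupies $v$. Given $\cF_a$, the configuration has law $\prod_{v\in a}\nu_{v\to a}$ conditioned on $a$ not being full. With these messages,
\[
p_{v,a}=\E[\sigma_v\mid\cF_a],\qquad p_v=\E[\sigma_v\mid\cF_v].
\]
All of $m_{v\to a}$, $p_{v,a}$ and $p_v$ lie in $[c,q]$. Since $\Var(p_{v,a}\mid\cF_v)=\Cov(\sigma_v,p_{v,a}\mid\cF_v)$, Lemmas~\ref{l:poincare} and~\ref{l:decay} give, uniformly in the boundary condition,
\begin{equation}\label{e:res}
\E[\res_v\mid\cF_v]=o_R(1).
\end{equation}

\smallskip\noindent\emph{Step 2: averaging the interaction.}
Let $S_{v,a}=\bigcup_{u\in a-v}T_{u\to a}$. Let $\hat g_{v,a}$ be the conditional expectation of $g_v$ given all spins outside $S_{v,a}$, and put $e_{v,a}=g_v-\hat g_{v,a}$.

If $u\sim_\sigma v$, a unique hyperedge $a$ contains both. We suppress it, and evaluate functions indexed by $u$ at $\sigma+u$ and those indexed by $v$ at $\sigma+v$. Then
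\[
g_ug_v=\hat g_u\hat g_v+g_ue_v+g_ve_u-e_ue_v .
\]
Let $M$ be the quantity $X$ of Lemma~\ref{l:bochner} with $g_ug_v$ replaced by $\hat g_u\hat g_v$. Let $D_u$ be the number of $w$ with $u\sim_\sigma w$. By symmetry in $u,v$ and the arithmetic--geometric mean inequality,
\[
X\ge M-\sum_\sigma\mu(\sigma)\sum_{u\sim_\sigma v}\bigg[\frac{\lambda(\lambda+\frac14)}{D_u}\,g_u^2+\Big(\frac{\lambda^3D_u}{\lambda+\frac14}+\lambda^2\Big)e_v^2\bigg].
\]
The terms in $g_u^2$ add up to at most $(\lambda+\frac14)\cE(f)$.

For the other terms, fix $v\in a$ and the spins outside $S_{v,a}$, with $v$ occupied. Inside $S_{v,a}$ we see the hard-core model on a hyperforest with the distinguished hyperedge $b=a-v$. The states $\sigma+v$ that occur in the sum lie in $\cY_0$, each determines $u$, and $D_u=N+1$. The coefficient of $\mu(\sigma+v)e_v^2$ is at most
\[
\Big(\frac\Lambda{\Lambda+\frac14}+\frac{2\Lambda}k\Big)\max\{k,\lambda N\}.
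\]
For large $k$, Lemma~\ref{l:hardy} bounds the total for $(v,a)$ by $\cE_{S_{v,a}}(g_v)$. The sets $S_{v,a}$ with $a\ni v$ are disjoint subsets of $B_{2R}(v)-v$. So Lemma~\ref{l:bochner} gives
\[
\E(\cL f)^2\ge\tfrac34\cE(f)+\sum_v\cE_{B_{2R}(v)^c}(g_v)+M .
\]
It remains to prove that $M\ge-\frac14\cE(f)$.

\smallskip\noindent\emph{Step 3: the averaged interaction is a quadratic form.}
Condition on $\cF_a$ and fix $u\ne v$ in $a$. The map $\sigma\mapsto\xi=\sigma+u+v$ identifies the states with $u\sim_\sigma v$ with the tuples $(\xi_w)_{w\in a}$ of independent sets of the trees $T_{w\to a}$ in which all roots are occupied. Under this map,
\[
\lambda^2\mu(\sigma\mid\cF_a)=\frac1{1-\pi_a}\prod_{w\in a}\nu_{w\to a}(\xi_w).
\]
Now $\hat g_{v,a}$ depends only on $\xi_v$, and $\hat g_{u,a}$ only on $\xi_u$, so the sum factorizes. Put $z_{v,a}=\E[g_v\mid\cF_a]$. The mean of $\hat g_{v,a}$ given that $v$ is occupied is $z_{v,a}/p_{v,a}$. Therefore
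\[
M=\E\sum_a\sum_{u\ne v\in a}W^a_{uv}\,\frac{z_{u,a}}{\sqrt{p_{u,a}}}\,\frac{z_{v,a}}{\sqrt{p_{v,a}}},\qquad
W^a_{uv}=\frac{\pi_a}{(1-\pi_a)\sqrt{p_{u,a}p_{v,a}}}\le C .
\]

Define $x_v=\one\{\res_v\le\epsilon\}z_v/\sqrt{p_v}$. As $g_v=\sigma_vg_v$, Cauchy--Schwarz gives
\begin{equation}\label{e:x}
x_v^2\le\E[g_v^2\mid\cF_v],\qquad\text{so}\qquad\E|x|^2\le\cE(f).
\end{equation}
Since $p_v,p_{v,a}\ge c$,
\[
\big|z_{v,a}/\sqrt{p_{v,a}}-x_v\big|\le C|z_{v,a}-z_v|+C|z_v|\res_v/\epsilon .
\]
Here $\E(z_{v,a}-z_v)^2\le\E(z^r_v-z_v)^2$, and $z_v$ is $\cF_v$-measurable. Thus \eqref{e:pigeon} and \eqref{e:res} give
\begin{equation}\label{e:MW}
M\ge\E\langle x,Wx\rangle-o_R(1)\cE(f),\qquad \langle x,Wx\rangle:=\sum_a\sum_{u\ne v\in a}W^a_{uv}x_ux_v .
\end{equation}

\smallskip\noindent\emph{Step 4: the form is nearly positive when the mean residual is small.}
Suppose $\res_v\le\epsilon$. For small $\epsilon$ we have $m_{v\to a}\le2p_{v,a}\le4p_v$ for all $a\ni v$. Hence
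\[
(W^a_{uv})^2=\frac{m_{v\to a}\,\pi_{a\to v}\prod_{w\in a-u-v}m_{w\to a}}{(1-\pi_{a\to u})(1-\pi_{a\to v})}\le16q^{k-4}p_v\,\pi_{a\to v}.
\]
Also $p_v\sum_{a\ni v}\pi_{a\to v}\le\Lambda h_ve^{-h_v}\le\Lambda$. We obtain the bound, free of $d$,
\begin{equation}\label{e:row}
\sum_{a\ni v}\sum_{u\in a-v}(W^a_{uv})^2\le\theta:=16\Lambda kq^{k-4}.
\end{equation}
Let $w_*$ be the value of $W^a_{uv}$ for the constant messages $m_*$ on $G$. The same calculation gives $d(k-1)w_*^2\le\theta$. By (G1), $w_*A\succeq-3\sqrt\theta\,I$.

Put $\overline{\res}=n^{-1}\sum_{v\notin U}\res_v$, and suppose that $\overline{\res}\le\eta/2$. Define messages on $G$ by keeping those on hyperedges disjoint from $U$ and setting the others to $0$. Except at $dk|U|\le\eta n/2$ vertices, the residuals in $G$ agree with those in $G'$. By Proposition~\ref{p:rigid}, all but $\epsilon n$ hyperedges of $G$ have their messages within $\epsilon$ of $m_*$. Call these hyperedges \emph{typical}. They avoid $U$ when $\epsilon$ is small.

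Extend $x$ and $W$ by zero to $G$. Then
\[
\langle x,Wx\rangle-w_*\langle x,Ax\rangle=\sum_{a\in F}\sum_{u\ne v\in a}(W^a_{uv}-w_*)x_ux_v .
\]
The typical hyperedges contribute at most $C\epsilon|x|^2$ in absolute value. The others cover at most $k\epsilon n\le\delta_1n$ vertices, so their pairs can be oriented as in Lemma~\ref{l:sparse}. By Cauchy--Schwarz and \eqref{e:row}, they contribute at most
\[
2\Big(\sum_{u\to v}x_u^2\Big)^{1/2}\Big(\sum_{u\to v}(W^a_{uv}-w_*)^2x_v^2\Big)^{1/2}\le2\sqrt{6k\cdot2\theta}\,|x|^2 .
\]
Since $k\theta\to0$ as $k\to\infty$, for large $k$ and small $\epsilon$ we have $\langle x,Wx\rangle\ge-\frac18|x|^2$ whenever $\overline{\res}\le\eta/2$. In every case $\langle x,Wx\rangle\ge-C|x|^2$. Hence
\begin{equation}\label{e:Wpos}
\E\langle x,Wx\rangle\ge-\tfrac18\cE(f)-C\eta^{-1}\,\E\big[\overline{\res}\,|x|^2\big].
\end{equation}

\smallskip\noindent\emph{Step 5: a large mean residual costs energy of order $n$.}
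For any function $\psi$ and vertex $w$, write $\psi$ as $\E[\psi\mid\cF_w]$ plus a remainder. By \eqref{e:res} and Lemma~\ref{l:poincare},
\[
\E[\res_w\psi^2]\le o_R(1)\E\psi^2+10\Lambda\,\cE_{B_{2R}(w)}(\psi).
\]
Averaging over $w$ gives $\E[\overline{\res}\,\psi^2]\le o_R(1)\E\psi^2+C_R\,\cE(\psi)/n$.

Changing the spins in $B_{2R}(v)$ changes $\overline{\res}$ by at most $C_R/n$. So \eqref{e:x} gives $\E[\overline{\res}\,x_v^2]\le\E[(\overline{\res}+C_R/n)g_v^2]$. Moreover $\sum_v\cE(g_v)=K+\cE(f)\le(\delta n+C)\cE(f)$, by Lemma~\ref{l:bochner} and the hypothesis on $f$. Therefore
\[
\E\big[\overline{\res}\,|x|^2\big]\le\big(o_R(1)+C_R(\delta+1/n)\big)\cE(f).
\]
With \eqref{e:MW} and \eqref{e:Wpos}, our choice of parameters gives $M\ge-\frac14\cE(f)$. \qed

\section{Approximate fixed points are nearly constant}\label{s:rigid}

In this section we prove Proposition~\ref{p:rigid}.

\subsection{Passing to a limit}
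If the proposition fails, there is a sequence of counterexamples with $n\to\infty$ and $\sum_v\res_v=o(n)$. Let $a=(v_1,\dots,v_k)$ be a uniform ordered hyperedge. Along a subsequence, $\lambda$ converges and $(m_{v_i\to a},p_{v_i})_{i\le k}$ converges in law to an exchangeable vector $(m_i,p_i)_{i\le k}$. In this section $\P$ and $\E$ refer to that vector. It suffices to prove that $m_1=m_*$ almost surely.

Put $\pi=\prod_im_i$, $\pi_i=\prod_{j\ne i}m_j$ and $\ell=-\log(1-\pi_1)$. The limit has $p_i\in[c,q]$ and the following properties.
\begin{enumerate}
\item[(a)] $p_i=m_i(1-\pi_i)/(1-\pi)$, and $p_1=\varphi(h)$ where $h=d\,\E[\ell\mid p_1]$.
\item[(b)] If $d\ge k$, then $|\Cov(\xi(p_1),\zeta(p_2))|\le3d^{-1/2}\|\xi\|_2\|\zeta\|_2$.
\item[(c)] For measurable $\psi_i$ with values in $[0,1]$,
\[
\kl\Big(\E\prod_i\psi_i(p_i)\,\Big\|\,\prod_i\E\psi_i(p_i)\Big)\le\frac kd\sum_i\sH(\E\psi_i(p_i)).
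\]
\end{enumerate}
The first part of (a) holds because the residuals tend to zero in mean. The second is the limit of the identity $\varphi^{-1}(p_v)=h_v$, tested against continuous functions of $p_v$. For continuous test functions, (b) follows from (G1). Likewise (c) follows from (G3), on putting $v$ in $S_i$ independently with probability $\psi_i(p_v)$: the relevant frequencies have variance at most $C/n$, and $\kl$ is lower semicontinuous. Both statements extend to measurable functions by approximation.

Regard $p=(p_i)$ as a function of $m\in[0,q]^k$, and put $\Delta=\ell-\prod_{i\ge2}p_i$. We have
\begin{gather}
p_i\le m_i\le p_i/(1-q^{k-1}),\qquad 0\le\Delta\le O(kq^k)\,\ell,\label{e:comp}\\
\|m-m'\|_1\le2\|p(m)-p(m')\|_1,\qquad|\partial_j\Delta|=O(kt^{2k-3})\ \text{ on }[0,t]^k,\ t\le q.\label{e:lip}
\end{gather}
The bounds \eqref{e:comp} are immediate. The first bound in \eqref{e:lip} holds because $m_i-p_i=\pi(1-m_i)/(1-\pi)$ has partial derivatives $O(q^k)$. For the second, differentiate
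\[
\Delta=(\ell-\pi_1)+\pi_1\Big(1-\prod_{i\ge2}\frac{1-\pi_i}{1-\pi}\Big).
\]

Let $\rho=\E p_1$ and $s^2=\Var p_1$. We will show that $s=0$. Then $m_i=\rho+\pi(1-\rho)$ for all $i$, this value is deterministic by \eqref{e:lip}, and (a) reduces to \eqref{e:mstar}.

First suppose that $d\le q^{-k/2}$. The partial derivatives of $\ell$ are $O(q^k)$. Comparing two independent copies and using \eqref{e:lip} gives $\Var\ell=O(k^2q^{2k})s^2$. Hence $s^2\le\Var h\le d^2\Var\ell=O(k^2q^k)s^2$, and $s=0$.

From now on $d>q^{-k/2}$. Exponents $o(1)$ tend to zero as $k\to\infty$, uniformly in such $d$. In particular every fixed power of $k\log d$ is $d^{o(1)}$.

\subsection{A first approximation}
Put $L=\log(1/\rho)\ge\log(1/q)$ and $\bar h=d\rho^{k-1}$. Let $\cX_\pm$ be the events $\{\pm(h-\bar h)>(L+\bar h)/k\}$, which are determined by $p_1$. Let $\cX$ be their union. We claim that
\begin{equation}\label{e:X}
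\P(\cX)\le q^{k/2}\rho .
\end{equation}

Otherwise one of the two events, say $\cX'$, has probability more than $\alpha=q^{k/2}\rho/2$. In (c), take $\psi_1$ to be the multiple of $\one_{\cX'}$ with mean $\alpha$, and take $\psi_i(p)=p/q$ for $i\ge2$. Put $h'=d\,\E[\prod_{i\ge2}p_i\mid\cX']$. Since $\kl$ is homogeneous,
\[
q^{1-k}\alpha\kl(h'\|\bar h)\le k\sH(\alpha)+k^2\sH(\rho/q)=O(k^2\rho L).
\]
Thus $(\sqrt{h'}-\sqrt{\bar h})^2=O(k^2q^{k/2}L)$, and so $|h'-\bar h|=O(kq^{k/4})(L+\bar h)$. But \eqref{e:comp} gives $\E[h\mid\cX']=(1+O(kq^k))h'$. This contradicts the definition of $\cX'$ and proves \eqref{e:X}.

Let $h_0=\varphi^{-1}(\rho)\le L+\log\Lambda=O(L)$. By \eqref{e:X}, $\E[p_1\mid\cX^c]=(1+O(q^{k/2}))\rho$. The image of this number under $\varphi^{-1}$ is $h_0+O(q^{k/2})$, and it lies within $(L+\bar h)/k$ of $\bar h$. Therefore
\begin{equation}\label{e:hbar}
\bar h=O(L),\qquad\bar h=h_0+O(L/k).
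\end{equation}
If $\rho^{k-1}\ge1/d$ then $L\le\log d$, so in all cases $\rho^{k-1}\le d^{-1+o(1)}$. Define the cutoff $\omega=\rho\,e^{L/\sqrt k}=\rho^{1-1/\sqrt k}$. Then
\begin{equation}\label{e:omega}
\omega^{k-6}\le d^{-1+o(1)} .
\end{equation}

Put $p_i^\flat=\min\{p_i,\omega\}$ and $\rho^\flat=\E p_1^\flat$, and define
\[
h^\flat=d\,\E\Big[\prod_{i\ge2}p_i^\flat\,\Big|\,p_1\Big]\le h,\qquad\bar h^\flat=d(\rho^\flat)^{k-1}.
\]
If $p_1>\omega$ then $h<h_0-L/\sqrt k$, so $\cX$ occurs by \eqref{e:hbar}. Hence $\rho^\flat\ge(1-q^{k/2})\rho$ and $\bar h^\flat=h_0+O(L/k)$. It follows that
\begin{equation}\label{e:sep}
\bar h^\flat-h^\flat\ge L/(2\sqrt k)\qquad\text{on }\{p_1>\omega\}.
\end{equation}

\subsection{Contraction}
The splitting into small and large values in the next lemma is in the spirit of \cite{FKS}.

\begin{lem}\label{l:flat}
$\|h^\flat-\bar h^\flat\|_2\le d^{-1/6+o(1)}s$.
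\end{lem}
\begin{proof}
Let $\|\xi\|_2,\|\zeta\|_2\le1$, $\E\zeta=0$ and $0\le\psi_i\le1$. We first show that
\begin{equation}\label{e:tensor}
\Big|\E\Big[\xi(p_1)\zeta(p_2)\prod_{i\ge3}\psi_i(p_i)\Big]\Big|=O(kd^{-1/6}).
\end{equation}
Write $\xi=\xi'+\xi''$ with $\xi'=\xi\one\{|\xi|\le d^{1/6}\}$, and split $\zeta$ in the same way. Then $\E|\xi''|,\E|\zeta''|\le d^{-1/6}$. Applying (b) to absolute values, the terms containing $\xi''$ or $\zeta''$ are $O(d^{-1/6})$.

By (c), the mean of a product of functions with values in $[0,1]$ differs from the product of the means by at most $2kd^{-1/2}$. Split $\xi'$ and $\zeta'$ into positive and negative parts and rescale them. The remaining term is then within $8kd^{1/3-1/2}$ of $\E\xi'\,\E\zeta'\prod_i\E\psi_i$. Finally $|\E\zeta'|=|\E\zeta''|\le d^{-1/6}$. This proves \eqref{e:tensor}.

Now use the telescoping identity
\[
\prod_{i\ge2}p_i^\flat-(\rho^\flat)^{k-1}=\sum_{j=2}^k(p_j^\flat-\rho^\flat)(\rho^\flat)^{j-2}\prod_{i>j}p_i^\flat .
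\]
We have $\Var p_1^\flat\le s^2$. By exchangeability and \eqref{e:tensor},
\[
|\E[\xi(p_1)(h^\flat-\bar h^\flat)]|\le dk\,\omega^{k-2}s\cdot O(kd^{-1/6}).
\]
Apply \eqref{e:omega} and take the supremum over $\xi$.
\end{proof}

Now put $\alpha=\P(p_1>\omega)$. By \eqref{e:sep}, Lemma~\ref{l:flat} and Chebyshev's inequality,
\begin{equation}\label{e:alpha}
\alpha\le d^{-1/3+o(1)}s^2\le d^{-1/4}.
\end{equation}
Let $J$ be the number of $i\le k$ with $p_i>\omega$.

\begin{lem}\label{l:spike}
$d\,\E[\ell;J\ge1]\le d^{o(1)}\alpha$.
\end{lem}
\begin{proof}
We may assume $\alpha>0$. We have $\P(J\ge1)\le k\alpha$, and $\ell\le2\omega^{k-6}$ when $J\le5$. So \eqref{e:omega} handles the part $1\le J\le5$.

Let $\beta=\P(p_1,\dots,p_6>\omega)$. By (c), $\kl(\beta\|\alpha^6)\le(6k/d)\,\alpha\log(e/\alpha)$. If $\beta>e^2\alpha/d$, then $\beta/\alpha^6>e^2/\alpha$ by \eqref{e:alpha}, and the left side is at least $\beta\log(e/\alpha)$. In either case $\beta\le6k\alpha/d$. Since $\ell\le1$ and $\P(J\ge6)\le k^6\beta$, the lemma follows.
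\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rigid}]
By \eqref{e:alpha}, $\P(J=0)\ge1/2$. Let $\bar\Delta=\E[\Delta\mid J=0]\in[0,2\omega^{k-1}]$. Write $h-\bar h^\flat-d\bar\Delta=\mathrm I+\mathrm{II}+\mathrm{III}$, where $\mathrm I=h^\flat-\bar h^\flat$ and
\[
\mathrm{II}=d\,\E\big[(\Delta-\bar\Delta)\one_{J=0}\mid p_1\big],\qquad
\mathrm{III}=d\,\E\Big[\Big(\ell-\prod_{i\ge2}p_i^\flat-\bar\Delta\Big)\one_{J\ge1}\,\Big|\,p_1\Big].
\]
On $\{J=0\}$ all $m_i$ are at most $t=\min\{q,\omega/(1-q^{k-1})\}$, and $t^{2k-3}\le d^{-2+o(1)}$. Also $\Var(p_i\mid J=0)\le2s^2$. Comparing two independent copies conditioned on $J=0$, \eqref{e:lip} gives $\|\mathrm{II}\|_2\le d^{-1+o(1)}s$. Lemma~\ref{l:spike} and \eqref{e:omega} give $\|\mathrm{III}\|_1\le d^{o(1)}\alpha$.

The function $\varphi$ is $1$-Lipschitz with values in $[0,1]$. So, by Lemma~\ref{l:flat} and \eqref{e:alpha},
\[
s^2\le\E\big(\varphi(h)-\varphi(\bar h^\flat+d\bar\Delta)\big)^2\le3\|\mathrm I\|_2^2+3\|\mathrm{II}\|_2^2+3\|\mathrm{III}\|_1\le d^{-1/3+o(1)}s^2 .
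\]
Hence $s=0$.
\end{proof}

\section{The mixing time}\label{s:mix}

Let $G$ be good, let $\lambda\in[\lambda_0,\Lambda]$, and take $R,\delta$ from Proposition~\ref{p:main}. Form $U_0$ by choosing one vertex from each cycle of length at most $5R$. Fix an integer $N_0$, and then $\ell_0$ large in terms of $N_0,\Lambda,k,d$. We assume that
\begin{equation}\label{e:U0}
|U_0|\le N_0\quad\text{and the vertices of $U_0$ are at mutual distance at least }\ell_0,
\end{equation}
and that $n$ is large in terms of all these constants. In particular $U_0$ is closed.

\subsection{A log-Sobolev inequality by induction on pinnings}
Working with an extremal function, as we do next, goes back to Rothaus \cite{Ro81}.

\begin{ppn}\label{p:lsi}
There is $\alpha=\alpha(\Lambda,k,d)>0$ such that, in $G$,
\[
\Ent(f^2)\le\alpha^{-1}\cE(f)+(k+1)C_1|U_0|\,\E f^2\qquad\text{for all }f.
\]
\end{ppn}
\begin{proof}
For small $\alpha>0$, define the \emph{defect} of $G^{U,\tau}$ by
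\[
b(U,\tau)=\max\{\alpha\Ent(f^2)-\cE(f):\E f^2=1\}.
\]
Constant functions and \eqref{e:chain} show that $0\le b(U,\tau)\le\alpha C_1n$. Put $C_2=2+\log\Lambda$.

\emph{Claim.} Suppose that $U\supseteq U_0$ is closed, $|U|\le\delta n$ and $b=b(U,\tau)>0$. Then there are $v\notin U$ and a pinning $(U',\tau')$ extending $(U,\tau)$, with $U'=\cl(U\cup B_{2R}(v))$, such that
\begin{equation}\label{e:step}
b(U,\tau)\le b(U',\tau')-\tfrac12+\alpha\big(C_2+C_1|U'\setminus U|\big).
\end{equation}

To prove this, work in $G^{U,\tau}$ and let $f\ge0$ be a maximizer. It is not constant, since $b>0$. The function $x^2\log x^2$ is continuously differentiable, so the Lagrange condition gives $\cL f=\alpha f\log f^2-bf$. Put $g_v=\nabla_vf$ and $F_v(\sigma)=\sigma_v\max\{f(\sigma)^2,f(\sigma-v)^2\}$, and note that $\E F_v\le\Lambda$. Multiply the equation by $\cL f$ and take expectations. By the mean value theorem, and then the variational formula for entropy,
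\begin{equation}\label{e:EL}
\E(\cL f)^2+b\,\cE(f)\le\alpha\sum_v\E\big[g_v^2(2+\log F_v)\big]\le\alpha\sum_v\big[\Ent(g_v^2)+C_2\E g_v^2\big].
\end{equation}
The right side is at most $\alpha(C_1n+C_2)\cE(f)$, which is at most $\delta n\,\cE(f)$ for small $\alpha$. So Proposition~\ref{p:main} applies to $f$.

Let $U_v=\cl(U\cup B_{2R}(v))$, and let $b_v$ be the largest defect among the extensions of $\tau$ to $U_v$. By \eqref{e:chain} and the definition of the defect,
\[
\alpha\Ent(g_v^2)\le\cE_{B_{2R}(v)^c}(g_v)+\big(b_v+\alpha C_1|U_v\setminus U|\big)\E g_v^2 .
\]
Substitute this and Proposition~\ref{p:main} into \eqref{e:EL}. The distant second derivatives cancel, leaving
\[
\sum_v\big(b+\tfrac12\big)\E g_v^2\le\sum_v\big(b_v+\alpha C_2+\alpha C_1|U_v\setminus U|\big)\E g_v^2 .
\]
Since $\sum_v\E g_v^2>0$, some $v$ satisfies \eqref{e:step}. This proves the claim.

Start from any $(U_0,\tau_0)$ and apply the claim repeatedly. Stop when the defect is zero, or after $j_*=\lfloor\delta n/(2k\Gamma)\rfloor$ steps, where $\Gamma=(dk)^{2R}$ bounds the size of a ball. After $j\le j_*$ steps the pinned set $U_j$ is the closure of at most $|U_0|+j\Gamma$ vertices. By Lemma~\ref{l:sparse}, $|U_j|\le k(|U_0|+j\Gamma)\le\delta n$, so the claim remains applicable.

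Choose $\alpha$ so small that $\alpha(C_2+C_1k\Gamma)\le1/4$ and $\alpha C_1\le\delta/(16k\Gamma)$. Summing \eqref{e:step} gives
\[
b(U_0,\tau_0)\le b(U_j,\tau_j)-j/4+\alpha C_1k|U_0| .
\]
When we stop, either $b(U_j,\tau_j)=0$, or $j=j_*$ and $b(U_j,\tau_j)\le\alpha C_1n\le j/4$. Thus $b(U_0,\tau_0)\le\alpha C_1k|U_0|$ for every $\tau_0$. A last application of \eqref{e:chain}, with $U=U_0$, completes the proof.
\end{proof}

\subsection{Releasing the short cycles}
We remove the pinning on $U_0$ by a two-scale argument of the type in \cite{LY}.

\begin{lem}\label{l:gap}
In $G$ we have $\Var f\le5(1+\lambda)\cE(f)$ for all $f$.
\end{lem}
\begin{proof}
Here $o(1)$ refers to $\ell_0\to\infty$ with $N_0$ fixed. Let $\bar\mu$ be the law of $\tau=\sigma\cap U_0$, let $\mu^\tau$ be the conditional law of $\sigma\setminus U_0$, and put $\bar f(\tau)=\E[f\mid\tau]$. By Proposition~\ref{p:main}, every $\mu^\tau$ satisfies $\Var\le2\cE$.

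For $z\in U_0$, let $\chi_z$ indicate that no hyperedge $a\ni z$ has $a-z$ fully occupied. For $z\notin\tau$,
\[
\mu^{\tau+z}=\mu^\tau(\cdot\mid\chi_z=1),\qquad\bar\mu(\tau+z)=\lambda\,\bar\mu(\tau)\,\mu^\tau(\chi_z),\qquad\mu^\tau(\chi_z)\ge c .
\]
Lemma~\ref{l:decay} gives $\Cov_{\mu^\tau}(\chi_z,\chi_{z'})=o(1)$ for $z\ne z'$. Adding the elements of $\tau$ one at a time shows that $\mu^\tau(\chi_z)=(1+o(1))\mu^\varnothing(\chi_z)$. So $\bar\mu$ is within a factor $1+o(1)$ of a product measure, and
\[
\Var\bar f\le(1+o(1))\sum_\tau\sum_{z\notin\tau}\bar\mu(\tau+z)\big(\bar f(\tau+z)-\bar f(\tau)\big)^2 .
\]

Next,
\[
\bar f(\tau+z)-\bar f(\tau)=\E[\nabla_zf\mid\tau+z]+\frac{\Cov_{\mu^\tau}(f(\tau,\cdot),\chi_z)}{\mu^\tau(\chi_z)} .
\]
The covariance matrix of the functions $\chi_z/\sqrt{\mu^\tau(\chi_z)}$ has norm at most $1+o(1)$. Hence
\[
\sum_{z\notin\tau}\frac{\Cov_{\mu^\tau}(f(\tau,\cdot),\chi_z)^2}{\mu^\tau(\chi_z)}\le(1+o(1))\Var(f\mid\tau).
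\]
Combining these estimates,
\[
\Var f\le(1+2\lambda+o(1))\,\E\Var(f\mid\tau)+(2+o(1))\,\cE_{U_0}(f)\le(2+4\lambda+o(1))\,\cE(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose first that $\lambda\le\lambda_0$. Under the identity coupling, a single disagreement disappears with probability $1/n$ and spreads with probability at most $dk\lambda/n\le1/(2n)$. Path coupling gives $t_{\rm mix}=O(n\log n)$ and $t_{\rm rel}\le2n$ on every $G$.

Now let $\lambda\in[\lambda_0,\Lambda]$, and suppose that $G$ is good and satisfies \eqref{e:U0}. Lemma~\ref{l:gap} gives the bound on $t_{\rm rel}$. Rothaus' inequality \cite{Ro85} states that $\Ent(f^2)\le\Ent((f-\E f)^2)+2\Var f$. With Proposition~\ref{p:lsi} and Lemma~\ref{l:gap}, it gives
\begin{equation}\label{e:lsi}
\Ent(f^2)\le C(1+N_0)\,\cE(f).
\end{equation}

Let $\psi_t$ be the density of the chain after $t$ steps from any initial state, and put $S_t=\Ent\psi_t$. Then $S_0\le C_1n$. Write $\Ent_v$ and $\Var_v$ for entropy and variance given all spins except $\sigma_v$. By convexity and the inequality $\Ent_v\psi\ge\Var_v\sqrt\psi$,
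\[
S_t-S_{t+1}\ge\frac1n\sum_v\E\Ent_v\psi_t\ge\frac{\cE(\sqrt{\psi_t})}{(1+\lambda)n}.
\]
By Proposition~\ref{p:lsi}, $S_t\le(k+1)C_1N_0+1$ after $Cn\log n$ steps, where $C$ does not depend on $N_0$. By \eqref{e:lsi}, $S_t\le1/10$ after a further $C'n$ steps, where $C'=C'(N_0,\Lambda,k,d)$. Pinsker's inequality then gives $t_{\rm mix}\le2Cn\log n$ for large $n$.

By Lemma~\ref{l:good} and Markov's inequality, our assumptions on $G$ fail with probability at most $C/N_0+o(1)$. They do not involve $\lambda$, and the constants in the conclusion do not involve $N_0$. Letting $N_0\to\infty$ completes the proof.
\end{proof}

\begin{rmk}\label{r:density}
Fix $\lambda\in[\lambda_0,\Lambda]$ and pin $U_0$, defined now with an arbitrarily large $R$. Then $\E\sigma_v=\E p_v$ in the notation of Section~\ref{s:bochner}. By \eqref{e:res} and Proposition~\ref{p:rigid}, the mean density $\E|\sigma|/n$ converges in probability to $(m_*-m_*^k)/(1-m_*^k)$. For fixed $k$ and $\lambda$, \eqref{e:mstar} shows that this is asymptotic to $(\log d/((k-1)d))^{1/(k-1)}$ as $d\to\infty$.
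\end{rmk}

\section{From sampling to counting}\label{s:count}

\begin{proof}[Proof of Corollary~\ref{c:fpras}]
We use the standard annealing reduction. Let $G$ satisfy the conclusion of Theorem~\ref{t:main}. Choose $0=t_0<t_1<\dots<t_J=\lambda$ with $t_1\le1/n$, with $t_{j+1}\le(1+1/n)t_j$ for $j\ge1$, and with $J=O(n\log n)$. Then $Z_G(t_0)=1$. With the convention $0^0=1$, the ratio $Z_G(t_j)/Z_G(t_{j+1})$ is the mean of $(t_j/t_{j+1})^{|\sigma|}$ at fugacity $t_{j+1}$. This variable lies in $[0,1]$, and its mean is at least $1/e$.

Theorem~\ref{t:main} holds at all these fugacities simultaneously. So each gives a sample within total variation distance $\epsilon/(100J)$ in $Cn\log n\log(J/\epsilon)$ steps. By Hoeffding's inequality, $O(J^2\epsilon^{-2}\log J)$ independent samples per ratio estimate all the ratios to relative error $\epsilon/(4J)$, with probability at least $3/4$. The reciprocal of the product of these estimates is then within a factor $e^{\pm\epsilon}$ of $Z_G(\lambda)$.
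\end{proof}

\end{document}
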